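\documentclass[a4paper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\wt}{\widetilde}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}[1]{(\ref{#1})}

\title{\LARGE \bf A short proof of error bounds for simultaneous
adaptation of force, impedance and trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\noindent\emph{Li and Burdet proposed a controller that learns force,
impedance and trajectory in a periodic visco-elastic environment. We
obtain their cost inequality from a single identity, along any solution
defined for all time. For bounded, uniformly positive inertia and
forgetting factor, the same identity shows that their five error
signals are bounded, and that high feedback gain makes the tracking
error and the trajectory update ultimately small. Their final error
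inequality is proved as a time average, and an example shows that it
does not hold instant by instant.}

\section{System dynamics}
We work with the model of Li and Burdet \cite{Li2016}, which extends
that of Yang et al.\ \cite{Yang2011}. A robot with joint angles $q$ and
position $x\in\mathbb{R}^n$ obeys
\begin{equation}
M(q)\,\ddot x+C(q,\dot q)\,\dot x+G(q)=u+f\,,
\end{equation}
where $M$ is symmetric positive-definite and $\dot M-2C$ is
skew-symmetric. The environment exerts the force
\begin{equation}
f=F^*+K_S^*\,x+K_D^*\,\dot x=\Theta^*\phi\,,
\end{equation}
where $\phi\equiv[1\;\,x^\top\;\dot x^\top]^\top$ and the unknown matrix
$\Theta^*\equiv[F^*\;K_S^*\;K_D^*]$ is a $T$-periodic function of time.

For a \emph{reference trajectory} $x_r$ and $\alpha>0$, let
$e\equiv x-x_r$ and $\dot x_e\equiv\dot x_r-\alpha e$, and call
$\varepsilon\equiv\dot e+\alpha e$ the \emph{tracking error}. The input is
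\begin{equation}
u=M\ddot x_e+C\dot x_e+G-\Gamma\varepsilon-\Theta\phi\,,
\end{equation}
where $\Gamma$ is symmetric with eigenvalues at least $\lambda_\Gamma>0$,
and $\Theta\equiv[F\;K_S\;K_D]$ holds the learned force, stiffness and
damping. With $\wt\Theta\equiv\Theta^*-\Theta=[\wt F\;\wt K_S\;\wt K_D]$,
the closed loop is
\begin{equation}\label{eq.closed}
M\dot\varepsilon+C\varepsilon+\Gamma\varepsilon=\wt\Theta\phi\,.
\end{equation}
As in \cite{Slotine1987}, skew-symmetry shows that
$J_e\equiv\frac12\varepsilon^\top M\varepsilon$ satisfies
\begin{equation}\label{eq.je}
\dot J_e=-\varepsilon^\top\Gamma\varepsilon+\varepsilon^\top\wt\Theta\phi\,.
\end{equation}

\section{Force and impedance adaptation}
Write $\delta a(t)\equiv a(t)-a(t-T)$ for any signal $a$, and let
$\ip{A}{B}\equiv\mbox{tr}(A^\top B)$ and $\|A\|^2\equiv\ip{A}{A}$. For
$t\geqslant T$ the update laws \cite[Eqs.(13),(19)]{Li2016} are
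\begin{align*}
\delta F&=Q_F(\varepsilon-\beta F+Q_r\,\delta\xi_r)\,,\\
\delta K_S&=Q_S(\varepsilon x^\top-\beta K_S)\,,\\
\delta K_D&=Q_D(\varepsilon\dot x^\top-\beta K_D)\,.
\end{align*}
Here $\beta(t)\geqslant0$ is the \emph{forgetting factor} and $\xi_r$ is
defined in the next section. The gains $Q_F,Q_S,Q_D,Q_r$ are constant,
symmetric and positive-definite (symmetry of $Q_r$ is also used in
\cite[Eq.(26)]{Li2016}). The operator
$\cQ\Theta\equiv[Q_FF\;\,Q_SK_S\;\,Q_DK_D]$ is then symmetric and
positive-definite for $\ip{\cdot}{\cdot}$, and the three laws read
\begin{equation}\label{eq.theta}
\cQ^{-1}\delta\Theta=\varepsilon\phi^\top-\beta\Theta
+[\,Q_r\delta\xi_r\;\;0\;\;0\,]\,.
\end{equation}
In \cite{Li2016}, $\Theta=0$ on $[0,T)$. We allow any initial values.

\section{Trajectory adaptation}
Given a $T$-periodic desired force $F_d$, the reference is adapted
through $\xi_r\equiv K_Sx_r+K_D\dot x_r$ by the law
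\begin{equation}\label{eq.xi}
L^\top\delta\xi_r=Q_r(F_d-F-\xi_r)\,,\qquad t\geqslant T\,,
\end{equation}
see \cite[Eqs.(16),(17)]{Li2016}. The symmetric part of the constant
matrix $L$ has least eigenvalue $\lambda_L>0$. The target for $\xi_r$ is
$\xi_d\equiv F_d-F^*$, and the overall cost of \cite{Li2016} is
\begin{align}
J&\equiv J_e+\int_{t-T}^t h^*\,d\tau\,,\label{eq.J}\\
h^*&\equiv\tfrac12\ip{\wt\Theta}{\cQ^{-1}\wt\Theta}
+\tfrac12(\xi_r-\xi_d)^\top Q_r(\xi_r-\xi_d)\,.\nonumber
\end{align}
The analysis there ends with the inequality $D\leqslant R$
\cite[Eq.(37)]{Li2016}, where
\begin{align*}
D&\equiv\lambda_\Gamma\|\varepsilon\|^2+\lambda_L\|\delta\xi_r\|^2
+\tfrac\beta2\|\wt\Theta\|^2\,,\\
R&\equiv\tfrac\beta2\|\Theta^*\|^2\,.
\end{align*}

Like \cite{Li2016}, we take a solution on $[0,\infty)$, including $x_r$,
as given. All signals are piecewise continuous, while $e$, $\varepsilon$
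and $M$ are locally absolutely continuous. Differential relations hold
almost everywhere.

\medskip
\noindent\textbf{Theorem.} \emph{Every such solution has the following
properties.}

\smallskip
\noindent(a) \emph{Cost decrease. For $t\geqslant T$,}
\begin{equation}\label{eq.main}
\dot J\leqslant-\varepsilon^\top\Gamma\varepsilon
-\delta\xi_r^\top L\,\delta\xi_r+\beta\ip{\wt\Theta}{\Theta}
\leqslant R-D\,.
\end{equation}

\noindent(b) \emph{Error inequality. $D\leqslant R$ holds on average over
every interval in $[T,\infty)$ across which $J$ does not decrease, and
always in the long run:}
\begin{equation}\label{eq.mean}
\frac1{t-T}\int_T^t(D-R)\,d\tau\leqslant\frac{J(T)}{t-T}\,,\qquad t>T\,.
\end{equation}

\noindent(c) \emph{Bounded and small errors. Suppose that
$m_1I\leqslant M\leqslant m_2I$ and $\beta_1\leqslant\beta\leqslant\beta_2$
for positive constants $m_i,\beta_i$. Then $\varepsilon$, $\delta\xi_r$,
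$\wt F$, $\wt K_S$ and $\wt K_D$ are bounded. As $\lambda_\Gamma\to\infty$
with the other data fixed,}
\begin{align*}
\limsup_{t\to\infty}\|\varepsilon\|&=O(\lambda_\Gamma^{-1/2})\,,\\
\limsup_{t\to\infty}\|\delta\xi_r\|&=O(\lambda_\Gamma^{-1/4})\,,
\end{align*}
\emph{with constants that do not depend on the solution.}
\medskip

Parts (a) and (b) are proved in Appendix A, and (c) in Appendix B.
Integrating the first inequality of Eq.\re{eq.main} over a period gives
the bound on $\delta J$ in \cite[Eq.(35)]{Li2016}. The sufficient
condition \cite[Eq.(36)]{Li2016} for $\delta J\leqslant0$ follows on
writing $\Theta=\Theta^*-\wt\Theta$ and applying Cauchy--Schwarz to each
block. Parts (b) and (c) are the remaining conclusions of that analysis.
The bounds on $M$ and $\beta$ are tacit there: they are what allows $J_e$
to measure $\varepsilon$, and $D\leqslant R$ to bound all five errors. No
bound on $x$, $x_r$ or their derivatives is assumed.

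\section{Discussion}
\subsection{Earlier analyses}
In \cite[Eqs.(26)--(35)]{Li2016}, the increments of the trajectory,
force, stiffness, damping and tracking costs are treated one by one and
then assembled. The controller was later developed and tested in
\cite{Li2018}, again with a Lyapunov analysis. Our comparison is with the
proof in \cite{Li2016}, and we know of no shorter earlier one.

We keep the cost $J$ and the cancellation that Li and Burdet built into
their laws, but regard the four laws as a single step in one inner
product space. One multiplication then replaces their chain of
estimates. Moreover, the resulting identity compares $\Theta$ with an
\emph{arbitrary} periodic matrix. The choice $\Theta^*$ gives (a), (b)
and the bound on $\varepsilon$, and the choice $0$ bounds the other
errors. Appendix A thus replaces the whole calculation of the main proof
in \cite{Li2016}, while Appendix B supplies the passage to bounds at each
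instant, which is only asserted there.

The tools are classical. Costs integrated over one period are standard
in periodic adaptive control \cite{Xu2004,Yang2011}. Multiplying an update
law by the current parameter error is the usual passivity argument
\cite{Landau2011}, and passivity was applied to robot learning in
\cite{Arimoto1992}. Our treatment of the forgetting term and the use of
exponential weights come from robust adaptive control \cite{Ioannou1996}.
A free comparison point is familiar from proximal algorithms.

\subsection{No instantaneous version of (b)}
It is not specified in \cite{Li2016} at which times $D\leqslant R$ is
meant to hold. It can fail at arbitrarily large times, even in a constant
environment and under the assumptions of (c).

Take $n=1$, $T=2\pi$, $C=G=0$, and $M$, $\alpha$ and all gains equal to
$1$. Let $\Theta^*=[0\;1\;3]$ and $F_d=\frac12(\sin t+\cos t)$, a force
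produced by the periodic trajectory $\frac1{10}(2\sin t-\cos t)$. Let
$\beta=1$ for $t<2T$ and $\beta=2$ afterwards. Put $x_r\equiv0$, so that
$\xi_r\equiv0$, and
\begin{align*}
x&=\exp(t-T)-1\,,&\Theta&=0&&(t<T)\,,\\
x&=\sin t\,,&\Theta&=\tfrac12\varepsilon\phi^\top&&(t\geqslant T)\,.
\end{align*}
Both $x$ and $\dot x$ are continuous. For $t<T$, Eq.\re{eq.closed} reduces
to $\ddot x=\dot x$, which holds. For $t\geqslant T$ we have
$\|\phi\|^2=2$ and $\Theta\phi=\varepsilon=\sin t+\cos t$, so both sides
of Eq.\re{eq.closed} equal $2\cos t$. Eq.\re{eq.theta} reduces to
$\delta\Theta=(2-\beta)\Theta$, which holds, and Eq.\re{eq.xi} holds as
$F=F_d$. We therefore have a solution, initialised as in \cite{Li2016}.
At $t=\pi/2+jT$, for every integer $j\geqslant2$, it has $\varepsilon=1$
and $\wt\Theta=[-\frac12\;\frac12\;3]$, so that
\[
D=10.5>10=R\,.
\]
Using the periodic formulas from $t=0$ gives the same failure with
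constant $\beta\equiv2$ and nonzero initial values.

\subsection{No forgetting}
If $\beta\equiv0$, the inequality $D\leqslant R$ formally reads
$\varepsilon=\delta\xi_r=0$. Appendix C shows that both signals do tend to
zero, provided $m_1I\leqslant M\leqslant m_2I$. For $\wt\Theta$ we claim
in this case only a uniform mean-square bound over each period, which
follows from $J\leqslant J(T)$.

\subsection{No damping}
For $K_D^*=K_D=0$, a variant in \cite{Li2016} updates $x_r$ directly.
Appendix D proves (a) and (b) for it, with $\delta x_r$ in place of
$\delta\xi_r$, when the weight $Q_rK_S^*$ of its trajectory cost is
symmetric positive-semidefinite. We do not claim (c) for this variant.

\section{Appendix}
\subsection{Proof for cost decrease and the error inequality}
Give pairs of a matrix and a vector the inner product
\[
\big((A,\eta)\,\big|\,(A',\eta')\big)\equiv
\ip{A}{\cQ^{-1}A'}+\eta^\top Q_r\eta'\,.
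\]
For any $T$-periodic $\Theta^\circ$ with first column $F^\circ$, put
\[
\eta\equiv\xi_r+F^\circ-F_d\,,\quad z\equiv(\Theta-\Theta^\circ,\eta)\,,
\quad h\equiv\tfrac12(z|z)\,.
\]
By periodicity $\delta z=(\delta\Theta,\delta\xi_r)$, and Eq.\re{eq.xi} reads
\begin{equation}\label{eq.eta}
Q_r\eta=-L^\top\delta\xi_r-Q_r(F-F^\circ)\,.
\end{equation}
Take the scalar product of Eq.\re{eq.theta} with $\Theta-\Theta^\circ$ and
of Eq.\re{eq.eta} with $\delta\xi_r$, and add. On the left we get
$(z|\delta z)=\delta h+\frac12(\delta z|\delta z)$. On the right the terms
$\pm(F-F^\circ)^\top Q_r\delta\xi_r$ cancel. Hence
\begin{multline}\label{eq.key}
\delta h+\tfrac12(\delta z|\delta z)
=\varepsilon^\top(\Theta-\Theta^\circ)\phi\\
-\delta\xi_r^\top L\,\delta\xi_r-\beta\ip{\Theta-\Theta^\circ}{\Theta}\,.
\end{multline}

Choose $\Theta^\circ=\Theta^*$, so that $h=h^*$ and
$\dot J=\dot J_e+\delta h$. The sum of Eqs.\re{eq.je} and \re{eq.key} gives
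the first inequality of Eq.\re{eq.main}. The second follows from
\begin{equation}\label{eq.polar}
2\ip{\Theta-\Theta^\circ}{\Theta}
=\|\Theta-\Theta^\circ\|^2+\|\Theta\|^2-\|\Theta^\circ\|^2\,.
\end{equation}
Integrating $D-R\leqslant-\dot J$ and using $J\geqslant0$ gives (b).
\hfill$\blacksquare$

\subsection{Proof for bounded and small errors}
We use an elementary fact. Let $a\geqslant0$ be bounded on $[0,T)$, let
$g\geqslant0$ be bounded and let $c>0$. If
\begin{equation}\label{eq.rec}
(1+c)\,a(t)\leqslant a(t-T)+g(t)\,,\qquad t\geqslant T\,,
\end{equation}
then $a\leqslant\max\{\sup_{[0,T)}a,\,\sup g/c\}$ by induction on the
period. Taking upper limits then gives $\limsup a\leqslant\limsup g/c$.

By Eq.\re{eq.eta}, $\eta$ is linear in $\delta\xi_r$ and $F-F^\circ$. So
there is $c>0$, depending only on $\cQ$, $Q_r$, $L$ and $\beta_1$, with
\[
c\,h\leqslant\lambda_L\|\delta\xi_r\|^2
+\tfrac{\beta_1}2\|\Theta-\Theta^\circ\|^2\,.
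\]
Eqs.\re{eq.key} and \re{eq.polar} therefore yield
\begin{equation}\label{eq.contract}
\delta h+c\,h\leqslant\varepsilon^\top(\Theta-\Theta^\circ)\phi
+\tfrac{\beta_2}2\|\Theta^\circ\|^2\,.
\end{equation}

\emph{First take $\Theta^\circ=\Theta^*$.} With
$\kappa\equiv2\lambda_\Gamma/m_2$ and
$b\equiv\frac{\beta_2}2\sup\|\Theta^*\|^2$, adding Eq.\re{eq.je} gives
\[
\dot J_e+\kappa J_e+(1+c)\,h(t)\leqslant h(t-T)+b\,.
\]
Integrate over $[T,t]$ with weight $\exp(\kappa(\tau-t))$. In terms of
$P(t)\equiv\int_0^t\exp(\kappa(\tau-t))\,h(\tau)\,d\tau$, the result is
\begin{multline*}
J_e(t)+(1+c)P(t)\leqslant P(t-T)+b/\kappa\\
+\exp(\kappa(T-t))\,[J_e(T)+(1+c)P(T)]\,.
\end{multline*}
Dropping $J_e(t)$ leaves a case of Eq.\re{eq.rec}, so $P$ is bounded and
$\limsup P\leqslant b/(c\kappa)$. The same inequality now shows that
$J_e$ is bounded, with $\limsup J_e\leqslant(1+1/c)\,b/\kappa$. Thus
$\varepsilon$ is bounded and
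\begin{equation}\label{eq.eps}
\bar\varepsilon^{\,2}\equiv\limsup_{t\to\infty}\|\varepsilon\|^2
\leqslant\Big(1+\frac1c\Big)\frac{m_2\,b}{m_1\lambda_\Gamma}\,.
\end{equation}
Since $\dot e=-\alpha e+\varepsilon$, the function
$\rho\equiv1+\|e\|+\|\dot e\|$ is also bounded, and
$\limsup\rho\leqslant1+(2+1/\alpha)\,\bar\varepsilon$.

\emph{Now take $\Theta^\circ=0$}, so that $z=(\Theta,\eta)$ with
$\eta=\xi_r-F_d$. The definition of $\xi_r$ gives
\[
\Theta\phi=F_d+F+\eta+K_S\,e+K_D\,\dot e\,.
\]
Hence $\|\Theta\phi\|\leqslant\|F_d\|+k\rho\sqrt h$, where $k$ depends
only on $\cQ$ and $Q_r$. By Eq.\re{eq.contract} and Young's inequality,
\[
\delta h+\frac c2\,h\leqslant\|\varepsilon\|\|F_d\|
+\frac{k^2\rho^2}{2c}\|\varepsilon\|^2\,.
\]
This is again a case of Eq.\re{eq.rec}. So $h$ is bounded, and
$\limsup h=O(\bar\varepsilon)$ as $\bar\varepsilon\to0$, with a constant
independent of $\Gamma$ and of the solution. Finally, $\Theta$ and
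$\delta\xi_r=-L^{-\top}Q_r(F+\eta)$ have norms at most a constant times
$\sqrt h$. As $\Theta^*$ is bounded, this and Eq.\re{eq.eps} prove (c).
\hfill$\blacksquare$

\subsection{Proof for convergence without forgetting}
Let $\beta\equiv0$ and $\Theta^\circ=\Theta^*$. Eqs.\re{eq.je} and
\re{eq.key} give
\[
\dot J=-\varepsilon^\top\Gamma\varepsilon
-\delta\xi_r^\top L\,\delta\xi_r-\tfrac12(\delta z|\delta z)\,.
\]
So $\int_{t-T}^t\|\wt\Theta\|^2d\tau$ is bounded, and $\varepsilon$,
$\delta\xi_r$ and $\delta\Theta$ are square integrable on $[T,\infty)$. By
Eq.\re{eq.theta}, so is $\varepsilon\phi^\top$. Integrate
$\dot J_e\leqslant\ip{\wt\Theta}{\varepsilon\phi^\top}$ from $s$ to $t$ and
average over $s\in[t-T,t]$:
\[
J_e(t)\leqslant\int_{t-T}^t\Big(\frac{J_e}T
+\|\wt\Theta\|\,\|\varepsilon\phi^\top\|\Big)\,d\tau\,.
\]
The right side tends to zero by Cauchy--Schwarz, so $\varepsilon\to0$.

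Next put $y\equiv L^\top\delta\xi_r$, $S\equiv Q_r+Q_rQ_FQ_r$ and
$a\equiv\frac12y^\top S^{-1}y$. For $t\geqslant2T$, Eqs.\re{eq.theta} and
\re{eq.xi} give $\delta y=-S\,\delta\xi_r-Q_rQ_F\varepsilon$. Therefore
\begin{align*}
\delta a\leqslant y^\top S^{-1}\delta y
&=-\delta\xi_r^\top L\,\delta\xi_r-y^\top S^{-1}Q_rQ_F\varepsilon\\
&\leqslant-c'a+k'\|\varepsilon\|^2
\end{align*}
for some $c',k'>0$, by Young's inequality. Eq.\re{eq.rec}, started one
period later, gives $a\to0$ and so $\delta\xi_r\to0$.
\hfill$\blacksquare$

\subsection{Proof for cost decrease without damping}
Here $\Theta=[F\;K_S]$, $\phi=[1\;\,x^\top]^\top$ and
$\phi_r\equiv[1\;\,x_r^\top]^\top$. As in \cite{Li2016},
$F_d=F^*+K_S^*x_d$ for a $T$-periodic $x_d$. With $\eta\equiv x_r-x_d$,
the laws \cite[Eqs.(23),(24)]{Li2016} become
\begin{align*}
\cQ^{-1}\delta\Theta&=\varepsilon\phi^\top-\beta\Theta
+Q_r\,\delta x_r\,\phi_r^\top\,,\\
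Q_rK_S^*\,\eta&=-L^\top\delta x_r-Q_r(\Theta-\Theta^*)\phi_r\,,
\end{align*}
where the stiffness coupling, printed there as a scalar, is read as the
matrix $Q_r\,\delta x_r\,x_r^\top$. Use the periodic weight $Q_rK_S^*$ in
place of $Q_r$ in $(\cdot|\cdot)$, let $z\equiv(\Theta-\Theta^*,\eta)$,
and put $h^*\equiv\frac12(z|z)\geqslant0$ in Eq.\re{eq.J}. Take the scalar
products of the two laws with $\Theta-\Theta^*$ and $\delta x_r$, and add.
The terms in $\phi_r$ cancel, leaving Eq.\re{eq.key} with
$\Theta^\circ=\Theta^*$ and with $\delta x_r$ for $\delta\xi_r$. Parts (a)
and (b) follow by the last paragraph of Appendix A.
\hfill$\blacksquare$

\begin{thebibliography}{9}
\bibitem{Li2016} Y Li and E Burdet (2016), Dynamic analysis of
simultaneous adaptation of force, impedance and trajectory.
arXiv:1605.07834.

\bibitem{Yang2011} C Yang, G Ganesh, S Haddadin, S Parusel,
A Albu-Schaeffer and E Burdet (2011), Human-like adaptation of force and
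impedance in stable and unstable interactions. IEEE Transactions on
Robotics 27(5): 918--30.

\bibitem{Slotine1987} JJE Slotine and W Li (1987), On the adaptive control
of robot manipulators. The International Journal of Robotics Research
6(3): 49--59.

\bibitem{Li2018} Y Li, G Ganesh, N Jarrass\'e, S Haddadin,
A Albu-Schaeffer and E Burdet (2018), Force, impedance, and trajectory
learning for contact tooling and haptic identification. IEEE Transactions
on Robotics 34(5): 1170--82.

\bibitem{Xu2004} JX Xu (2004), A new periodic adaptive control approach
for time-varying parameters with known periodicity. IEEE Transactions on
Automatic Control 49(4): 579--83.

\bibitem{Landau2011} ID Landau, R Lozano, M M'Saad and A Karimi (2011),
Adaptive control: algorithms, analysis and applications. Springer.

\bibitem{Arimoto1992} S Arimoto (1992), Passivity and learnability for
mechanical systems: a learning control theory for skill refinement. IEICE
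Transactions on Fundamentals E75-A(5): 552--60.

\bibitem{Ioannou1996} PA Ioannou and J Sun (1996), Robust adaptive
control. Prentice Hall.
\end{thebibliography}

\end{document}
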